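# The Price of Class Labels in Noise-Injected Deep InfoMax

Claude

*Autonomous unpublished manuscript*

## Abstract

The objective of noise-injected Deep InfoMax (Butakov et al., 2024) has an upper bound that only Gaussian representations attain. We determine how closely an encoder can approach this bound when a class label must remain readable from its noisy representation. For two balanced classes, noise level $\sigma$ and a gap of $\delta\to0$ nats, the least possible classification error is $\frac1\pi\arctan\sigma-\Theta(1/\log(1/\delta))$, uniformly in the dimension. For $m\to\infty$ classes, the least gap compatible with accuracy $p$ is asymptotic to
$$\Big(p\,\Phi^{-1}(p)+\varphi(\Phi^{-1}(p))\Big)\sqrt{\frac{2\sigma^2\log m}{1+\sigma^2}},$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Finally, for any fixed number of classes, a nearly optimal representation can be replaced by an exactly Gaussian one with almost no effect on any classifier of the noisy representation. The gap needed for this does not depend on the dimension.

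## 1 Introduction

A self-supervised representation is often asked to do two things. It should retain what downstream classifiers need, and it should follow a prescribed law, usually a Gaussian one. The second task is called distribution matching (DM).

Butakov et al. (2024) obtain DM from Deep InfoMax (Hjelm et al., 2019) by normalizing the $d$ outputs of the encoder and adding Gaussian noise of variance $\sigma^2$. Their objective is at most the capacity $\frac d2\log(1+\sigma^{-2})$, and equality forces a Gaussian representation. Their experiments show a trade-off between DM and classification that appears to fade in high dimension. Their theorems do not quantify this trade-off.

One might expect extra dimensions to remove it altogether, since the capacity grows with $d$ and a label occupies only $\log m$ nats. Existing results do not decide the question. The noise stability theorem of Borell (1985) limits accuracy when the representation is exactly Gaussian. Deconvolution bounds (Calmon et al., 2018) show that a nearly optimal scalar representation is nearly Gaussian. In high dimension, however, the gap can tend to zero while the Wasserstein distance to the Gaussian tends to infinity (Remark 5.2).

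We show that the trade-off persists in every dimension, and we find its size. Throughout, classifiers are arbitrary measurable functions of the *noisy* representation. There are three results.

1. For two classes, a gap of $\delta$ lowers the error below Borell's value by at most $O(1/\log(1/\delta))$. A one-dimensional example attains this order (Theorem 3.4).
2. For many classes, we find the least gap at every fixed accuracy, including the leading constant (Theorem 3.6).
3. For any fixed number of classes, nearly optimal representations can be rounded to Gaussian ones, uniformly in the dimension (Theorem 3.7).

Section 2 sets up the problem and Section 3 states the results. Section 4 compares them with earlier work. Section 5 gives the extremal encoders, and Section 6 discusses the scope of the bounds. Proofs are in Appendix A, and two analytic lemmas are in Appendix B.

## 2 Background

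### 2.1 Preliminaries

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Norms and inner products of functions are taken with respect to $\gamma$. Put $\mathcal J(p)=\varphi(\Phi^{-1}(p))$. If $G$ is standard normal and an event $E$ has probability $p$, then $\mathbb E[G\mathbf 1_E]\le\mathcal J(p)$.

The operator $T_r\psi(u)=\int\psi(ru+\sqrt{1-r^2}\,y)\,d\gamma(y)$ is self-adjoint. It multiplies the Hermite component $\psi^{(j)}$ of degree $j$ by $r^j$, which also defines $T_z$ for complex $|z|<1$. We use three classical facts.

**Hypercontractivity** (Nelson, 1973). We have $\langle a,T_rb\rangle\le\|a\|_{1+r}\|b\|_{1+r}$ for $0<r<1$. Every polynomial $P$ of degree at most $k$ satisfies
$$\|P\|_4\le3^{k/2}\|P\|_2,\qquad \|P\|_2\le3^k\|P\|_1.\tag{1}$$

**Analyticity** (Stein, 1970, Chapter III). If $|\arg w|<\pi/4$, then $T_{e^{-w}}$ is a contraction on $L^4(\gamma)$.

**Integration by parts.** Let $W$ be a Brownian motion in a filtration $(\mathcal F_s)$, and let $\xi$ be square integrable and $\mathcal F_0$-measurable. Let $u$ be progressive with $\int_0^1|u_s|^2ds\le1$. If $F$ is bounded and $C^1$ with gradient of at most linear growth, the Clark–Ocone formula and the Itô isometry give, for $a>0$,
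$$\mathbb E\Big[F(\xi+aW_1)\int_0^1\langle u_s,dW_s\rangle\Big]=a\,\mathbb E\Big\langle\nabla F(\xi+aW_1),\int_0^1u_s\,ds\Big\rangle.\tag{2}$$

### 2.2 Noise-injected Deep InfoMax

Let $X$ be a data point, $X'$ its augmentation, and $L$ a label uniform on $\{1,\dots,m\}$, where $m\ge2$. The representation $U=f(X)\in\mathbb R^d$ has centered coordinates of unit variance. It need not have a density. The noise $Z\sim\mathcal N(0,\sigma^2\mathrm I)$ is independent of $(L,X,X')$, and $\sigma>0$ is fixed.

**Definition 2.1.** The *gap* and the *accuracy* of the encoder are
$$\Delta=\frac d2\log\Big(1+\frac1{\sigma^2}\Big)-I(f(X');f(X)+Z),\qquad \mathrm{acc}=\sup_\psi\mathbb P\big(\psi(f(X)+Z)=L\big).$$
Let $\mathrm{Acc}(m,d,\delta)$ be the supremum of $\mathrm{acc}$ subject to $\Delta\le\delta$. Let $\mathrm{Gap}(m,d,p)$ be the infimum of $\Delta$ subject to $\mathrm{acc}\ge p$. Both range over all data distributions, augmentations and encoders.

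Write
$$\tau=\frac{\sigma^2}{1+\sigma^2},\qquad\rho=\sqrt{1-\tau},\qquad Y=\rho\,(U+Z).$$
Thus $Y=\rho U+\sqrt\tau N$ with $N\sim\gamma$. Let $\mu$ be the law of $Y$, and $\mu_i$ its law given $L=i$. Their densities relative to $\gamma$ are $\ell$ and $\ell_i$, so $\ell=\frac1m\sum_i\ell_i$.

**Lemma 2.2** (cf. Lemma B.1 of Butakov et al., 2024). *We have $D_{\mathrm{KL}}(\mu\|\gamma)\le\Delta$, with equality if $f(X')=f(X)$. In particular, $\|\ell-1\|_1\le\sqrt{2\Delta}$.*

Every normalized pair $(L,U)$ is realized with equality. Take $X=(L,U,\zeta)$, let the augmentation alter only the nuisance $\zeta$, and set $f(X)=U$. An example is therefore specified by the law of $(L,U)$.

## 3 Accuracy under distribution matching

The lower bounds use only the following form of the class densities.

**Definition 3.1.** A *$\sigma$-mixture* is an everywhere finite function
$$a(y)=e^{-|y|^2/(2\sigma^2)}\int e^{\langle x,y\rangle}\lambda(dx),$$
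where $\lambda$ is a nonzero positive measure.

Each $\ell_i$ is a $\sigma$-mixture, since $1/\tau-1=\sigma^{-2}$. If $a$ is a $\sigma$-mixture, then $y\mapsto a(x+ty)$ is a $(\sigma/t)$-mixture for $t>0$. Moreover, for $|h|\le1$, the function $s\mapsto a(y+\sigma sh)$ is a $1$-mixture on $\mathbb R$. This holds because $e^{s^2(1-|h|^2)/2}$ is the Laplace transform of a probability measure.

Restricting to a line thus gives a one-dimensional problem of the same kind. The difficulty is that $\ell$ is close to $1$ only outside a small set, which a badly chosen line may meet. The next lemma supplies a line that reaches a given set at the isoperimetric rate, while each of its points is unlikely to lie in any given small set.

**Lemma 3.2.** *Let $\gamma(A)=\Phi(z)\in(0,1)$ and $t\ge0$. There are random vectors $V\sim\gamma$ and $h$, with $|h|\le1$, such that*
$$\mathbb P(V+th\in A)=\Phi(z+t),\qquad\mathbb P(V+rh\in E)\le e^{r^2/2}\sqrt{\gamma(E)}$$
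*for all $r\in\mathbb R$ and all Borel sets $E$.*

### 3.1 Two classes

With the absolute constants $C_0,n_0$ of Lemma B.1, put
$$e_n(y)=\frac{C_0}{n(1+y^2)}+\frac1{n^2},\qquad\mathcal J_n(p)=\mathcal J(p)+e_n(\Phi^{-1}(p)).$$
The posterior probability of a label turns out to concentrate almost as it does for a Gaussian representation.

**Proposition 3.3.** *Let $n\ge n_0$, and let $a,b$ be $\sigma$-mixtures with $\|a+b-1\|_1\le e^{-(7+\sigma^2)n}$. Put $g=a/(a+b)$. If $0<p<q<1$ and $\gamma(g\le p)\ge\frac12$, then*
$$\gamma(g>q)\le\Phi\Big(-\sigma\int_p^q\frac{dx}{\mathcal J_n(x)}\Big)+e^{-n}.$$

**Theorem 3.4 (Two classes).** *There are $c,C,\delta_0>0$, depending only on $\sigma$, such that for all $d\ge1$ and $0<\delta\le\delta_0$,*
$$\frac c{\log(1/\delta)}\le\mathrm{Acc}(2,d,\delta)-\Big(1-\frac{\arctan\sigma}\pi\Big)\le\frac C{\log(1/\delta)}.$$

Hence an encoder with vanishing gap cannot protect even one bit from its own noise, however large the capacity is. For the noise levels $\sigma=0.1,\,0.3,\,0.5$ used by Butakov et al., the limiting errors are about $3.2\%$, $9.3\%$ and $14.8\%$.

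### 3.2 Many classes

With many classes, most decision regions have small Gaussian measure. The next lemma shrinks such a region further while retaining much of its class. On the smaller region $\ell$ must be large, which forces a gap.

**Lemma 3.5.** *Suppose $\gamma(E)\le\Phi(z)$ and $\mu_i(E)\ge\Phi(w)$. For every $r\ge0$ there is a set $E'$ with*
$$\gamma(E')=\Phi(z-r),\qquad\mu_i(E')\ge\Phi(w-r/\sqrt\tau).$$

Define
$$\kappa(p)=\int_0^\infty\Phi(\Phi^{-1}(p)-y)\,dy=p\,\Phi^{-1}(p)+\mathcal J(p).$$
This is an increasing bijection from $(0,1)$ onto $(0,\infty)$.

**Theorem 3.6 (Many classes).** *Fix $p\in(0,1)$. As $m\to\infty$,*
$$\inf_{d\ge1}\mathrm{Gap}(m,d,p)=(\kappa(p)+o(1))\sqrt{2\tau\log m}.$$
*The same formula holds for $\mathrm{Gap}(m,d_m,p)$ whenever $d_m/\log m\to\infty$.*

For example, accuracy $\frac12$ costs asymptotically $\sqrt{(\tau/\pi)\log m}$ nats. A gap of $o(\sqrt{\log m})$ forces the accuracy to zero.

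### 3.3 General case

For any fixed $m$, the problem with a small gap reduces to the exactly Gaussian problem.

**Theorem 3.7 (Gaussian rounding).** *For all $m$ and $\varepsilon>0$ there is $\delta=\delta(m,\sigma,\varepsilon)>0$ with the following property in every dimension $d$. If $\Delta\le\delta$, there is a pair $(L^*,U^*)$, independent of $Z$, with $L^*$ uniform, $U^*\sim\mathcal N(0,\mathrm I_d)$ and*
$$d_{\mathrm{TV}}\big((L,U+Z),(L^*,U^*+Z)\big)\le\varepsilon.$$
*Consequently $\mathrm{Acc}(m,d,\delta)\to\mathrm{Acc}(m,d,0)$ uniformly in $d$ as $\delta\to0$, and*
$$\lim_{\delta\to0}\sup_d\mathrm{Acc}(m,d,\delta)\le m^{-(1-\rho)/(1+\rho)}.$$

## 4 Connection to other results

**Noise stability.** The value $\mathrm{Acc}(2,d,0)=1-\frac1\pi\arctan\sigma$ follows from Borell (1985). The robust versions of Mossel and Neeman (2015), Eldan (2015) and Jones (2026) keep the Gaussian measure and describe nearly extremal sets. Theorem 3.4 perturbs the measure instead, and constrains it only after smoothing.

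Lemma A.1 is a form of Eldan's time change of the martingale $\mathbb P(B_1\in A\mid\mathcal F_s)$. Steering a point into a set by adapted perturbations also appears in Etesami et al. (2020). Lemma B.1 is an approximate version of the gradient bound of Bakry and Ledoux (1996).

**Anti-concentration.** Eldan and Lee (2018) and Lehec (2016) used adapted shifts to show that the logarithm of a Gaussian-smoothed density cannot concentrate near a large value. See also Shaposhnikov (2026). Lemma 3.5 is a tool of this family, and we take the idea of adapted shifts from these works. Their anti-concentration explains the order $\sqrt{\log m}$. Theorem 3.6 also needs the profile over a whole window of that width, together with a matching encoder.

**Channel coding.** For scalar inputs, Calmon et al. (2018) bound the Kolmogorov distance to the Gaussian by $O(1/\sqrt{\log(1/\delta)})$. Theorem 3.4 shows that binary accuracy converges at the square of this rate, in all dimensions.

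Square-root losses are familiar when the whole message is decoded (Polyanskiy et al., 2010). Here only the label is decoded, as in unequal error protection (Borade et al., 2009). The encoder may use arbitrarily many dimensions and arbitrarily much further randomness.

**Moment matching.** The proof of Theorem 3.7 uses polynomial majorants, the standard tool for showing that moment matching fools a class of tests (Kane, 2011; Slot et al., 2024). The use of semigroup analyticity in Lemma B.2 follows an idea of Mendel and Naor (2014).

## 5 Extremal encoders

**A lattice encoder.** Give each point $x\in\varepsilon(\mathbb Z+\frac12)$ probability proportional to $\varphi(x)$, and rescale to unit variance. Let $U$ be the result and let the label be its sign. Such lattice Gaussians are standard near-optimal channel inputs (Ling and Belfiore, 2014).

**Proposition 5.1.** *As $\varepsilon\to0$, this encoder has gap $O(e^{-\tau/\varepsilon^2})$, and the sign classifier has error*
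$$\frac{\arctan\sigma}\pi-\frac{\varepsilon^2}{24\pi\sigma}+O(\varepsilon^3).$$

**Remark 5.2.** Take $d$ independent copies of $U$ with $\varepsilon^2=\tau/(2\log d)$. The gap is $O(1/d)$, but the mean squared distance from a Gaussian vector to the support is of order $d/\log d$. So Theorems 3.4 and 3.7 cover representations that admit no close coupling with a Gaussian vector.

**A prototype encoder.** Assign a unit vector $\theta_i$ to each class. Given $L=i$, let
$$U=\rho^{-1}\big(\pm c\,\theta_i+\sqrt{v-\tau}\,N_i\big).\tag{3}$$
Here the sign is uniform, $N_i$ is an independent standard Gaussian vector in $\theta_i^\perp$, and $c^2+\tau+(d-1)v=d$. Each class has a fixed amplitude along its own axis and is Gaussian in all other directions.

**Proposition 5.3.** *Fix $p\in(0,1)$, and let $m\to\infty$ with $d/\log m\to\infty$. For suitable $c,v,\theta_1,\dots,\theta_m$, the representation (3) is normalized and satisfies*
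$$\mathrm{acc}\ge p-o(1),\qquad\Delta\le(\kappa(p)+o(1))\sqrt{2\tau\log m}.$$

## 6 Discussion

The upper bound of noise-injected Deep InfoMax cannot be approached while labels remain reliably decodable. Extra dimensions do not change this. The loss is nevertheless small compared with a capacity of order $d$, which is consistent with the mild trade-off seen in experiments.

The bounds concern the population objective and classification from $f(X)+Z$. No such bounds hold for the clean representation, since a label can be a function of one Gaussian coordinate. They are also specific to Gaussian DM. In the uniform variant of Butakov et al., the optimal grid point can be recovered from its noisy version. There, zero gap and perfect accuracy are compatible whenever $m$ divides the number of grid points.

**Future work.** We have not found the constant in front of $1/\log(1/\delta)$ in Theorem 3.4, or a rate in Theorem 3.7. When $d$ is proportional to $\log m$, the lower bound of Theorem 3.6 still holds, but we have no matching construction.

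## Appendix A. Complete proofs

**Proof of Lemma 2.2.** Since $\mathbb E|Y|^2=d$, we have $I(U;Y)=\frac d2\log(1/\tau)-D_{\mathrm{KL}}(\mu\|\gamma)$. Data processing gives $I(f(X');Y)\le I(U;Y)$, with equality if $f(X')=U$. The last claim is Pinsker's inequality. ∎

### A.1 Random lines

**Lemma A.1.** *Let $B$ be a Brownian motion in $\mathbb R^d$, and let $\gamma(A)=\Phi(z)\in(0,1)$. There is a progressive functional $u$ of $B$ with $\int_0^1|u_s|^2ds=1$ almost surely, such that $G=\int_0^1\langle u_s,dB_s\rangle$ is standard normal and $\{B_1\in A\}=\{z+G>0\}$ almost surely.*

*Proof.* For $s<1$, the martingale $M_s=\mathbb P(B_1\in A\mid\mathcal F_s)$ is a smooth function of $(s,B_s)$ with values in $(0,1)$. Write $dM_s=\langle v_s,dB_s\rangle$, where $v_s$ is the spatial gradient of this function. Put
$$H_s=\Phi^{-1}(M_s),\quad w_s=\frac{v_s}{\varphi(H_s)},\quad Q_s=\int_0^s|w_r|^2dr,\quad u_s=e^{-Q_s/2}w_s.$$
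Itô's formula gives $dH_s=\langle w_s,dB_s\rangle+\frac12H_s|w_s|^2ds$. Therefore
$$e^{-Q_s/2}H_s=z+\int_0^s\langle u_r,dB_r\rangle,\qquad\int_0^s|u_r|^2dr=1-e^{-Q_s}.$$
The stochastic integral is bounded in $L^2$, so it has a finite limit $G$ as $s\to1$. Meanwhile $H_s\to+\infty$ on $\{B_1\in A\}$, and $H_s\to-\infty$ on the complement. Hence $Q_s\to\infty$ and $\int_0^1|u_s|^2ds=1$.

A continuous martingale starting at zero with total quadratic variation $1$ has a standard normal terminal value. Thus $G$ is standard normal. In particular $z+G\ne0$ almost surely, and its sign is that of $\lim H_s$. ∎

**Proof of Lemma 3.2.** Take $u,G$ from Lemma A.1. Let $h=\int_0^1u_s\,ds$, so $|h|\le1$. For real $x$, define $d\mathbb Q_x=e^{xG-x^2/2}d\mathbb P$. Under $\mathbb Q_x$ we have $G\sim\mathcal N(x,1)$, and $B_1-xh\sim\gamma$ by Girsanov's theorem.

Work under $\mathbb Q_t$ and set $V=B_1-th$. Then $V\sim\gamma$, and $V+th=B_1$ lies in $A$ with probability $\Phi(z+t)$. The vector $V+rh$ has law $\gamma$ under $\mathbb Q_{t-r}$. The density $d\mathbb Q_t/d\mathbb Q_{t-r}$ has second moment $e^{r^2}$ under that measure. Cauchy–Schwarz gives the remaining bound. ∎

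### A.2 Two classes

**Proof of Proposition 3.3.** Let $A=\{g\le p\}$. We may assume $\gamma(A)<1$. Put
$$\Theta(x)=\int_p^x\frac{dy}{\mathcal J_n(y)},\qquad s_0=\Theta(q).$$
By Lemma B.1, $s_0\le\sqrt n/40$. Take $V,h$ from Lemma 3.2 with $t=\sigma s_0$.

The set $E=\{|a+b-1|>e^{-3n}\}$ satisfies $\gamma(E)\le e^{-(4+\sigma^2)n}$. Let $\mathcal S_n$ be the set in Lemma B.1. The probability that $V+\sigma sh\in E$ for some $s\in\mathcal S_n$ is at most
$$(n+2)\,e^{\sigma^2n/2}\sqrt{\gamma(E)}\le(n+2)e^{-2n}\le e^{-n}.$$

Outside this event, Lemma B.1 applies to the restrictions of $a$ and $b$ to the line. It shows that $s\mapsto\Theta(g(V+\sigma sh))$ is $1$-Lipschitz on $[0,s_0]$. If also $V+\sigma s_0h\in A$, then $\Theta(g(V))\le s_0$, which means $g(V)\le q$. Since $\gamma(A)\ge\frac12$ and $V\sim\gamma$, we obtain $\gamma(g\le q)\ge\Phi(\sigma s_0)-e^{-n}$. ∎

**Proof of Theorem 3.4.** For the lower bound, use Proposition 5.1 with $\varepsilon^2=\tau/(2\log(1/\delta))$ and append $d-1$ independent Gaussian coordinates.

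For the upper bound, set
$$\eta=\sqrt{2\delta},\qquad n=\Big\lfloor\frac{\log(1/\eta)}{7+\sigma^2}\Big\rfloor,\qquad g=\frac{\ell_1}{2\ell}.$$
After exchanging the labels if necessary, $\gamma(g\le\frac12)\ge\frac12$. Since $\int(g-\frac12)\ell\,d\gamma=0$,
$$\mathrm{acc}=\frac12+\int\Big|g-\frac12\Big|\ell\,d\gamma=\frac12+2\int\Big(g-\frac12\Big)_+\ell\,d\gamma\le\frac12+\eta+2\int_{1/2}^1\gamma(g>q)\,dq.$$
Apply Proposition 3.3 with $a=\ell_1/2$, $b=\ell_2/2$ and $p=\frac12$. With $\Theta$ as above,
$$\mathrm{acc}\le\frac12+\eta+e^{-n}+2\int_{1/2}^1\Phi(-\sigma\Theta(q))\,dq.$$
If $\Theta$ were replaced by $\Phi^{-1}$, the last term would equal
$$2\int_0^\infty\Phi(-\sigma y)\varphi(y)\,dy=\frac12-\frac{\arctan\sigma}\pi.$$
This replacement changes the term by at most $\sigma$ times
$$\int_{1/2}^1(\Phi^{-1}-\Theta)\,dq=\int_0^\infty\frac{\Phi(-y)\,e_n(y)}{\varphi(y)+e_n(y)}\,dy\le2\int_0^\infty\min(\varphi,e_n)\,dy=O(1/n).$$
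Here we used $\Phi(-y)\le2\varphi(y)$ for $y\ge0$, and $\min(\varphi,n^{-2})\le\sqrt\varphi/n$. Since $n$ is of order $\log(1/\delta)$, the theorem follows. ∎

### A.3 Many classes

**Proof of Lemma 3.5.** We first show that, for $A=\{\ell_i>\alpha\}$ with $0<\gamma(A)<1$,
$$\alpha\,\mathcal J(\gamma(A))\le\tau^{-1/2}\mathcal J(\mu_i(A)).\tag{4}$$
Take $B,u,G$ from Lemma A.1 and put $h=\int_0^1u_s\,ds$.

Let $\xi$ have the law of $\rho U$ given $L=i$. Let $W$ be a Brownian motion and $b$ a Brownian bridge, with $\xi,W,b$ independent. Use the filtration generated by $\xi$, the whole of $b$, and the past of $W$. The process
$$\tilde B_s=s\xi+\sqrt\tau\,W_s+\sqrt{1-\tau}\,b_s$$
is adapted, and $\tilde B_1=\xi+\sqrt\tau W_1\sim\mu_i$. Moreover, $\tilde B_s-s\tilde B_1$ is a standard Brownian bridge independent of $\tilde B_1$. So the law of $\tilde B$ has density $\ell_i(B_1)$ relative to that of $B$.

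Let $\tilde u,\tilde h$ be the functionals $u,h$ evaluated on $\tilde B$. By absolute continuity $\int_0^1|\tilde u_s|^2ds=1$. Hence $\tilde G=\int_0^1\langle\tilde u_s,dW_s\rangle$ is standard normal.

Let $\chi$ be smooth and nondecreasing, equal to $0$ below $\alpha$ and to $1$ above $\alpha+\varepsilon$. Put $\chi_1(x)=\int_0^xt\chi'(t)\,dt$, so that $\nabla(\chi_1\circ\ell_i)=\ell_i\nabla(\chi\circ\ell_i)$. The function $\log\ell_i+|y|^2/(2\sigma^2)$ is convex and bounded above by a quadratic. Therefore $\nabla\log\ell_i$ grows at most linearly, and so do the gradients of $\chi\circ\ell_i$ and $\chi_1\circ\ell_i$. Applying (2) twice,
$$\mathbb E[\chi_1(\ell_i(B_1))\,G]=\mathbb E\big[\ell_i(B_1)\langle\nabla(\chi\circ\ell_i)(B_1),h\rangle\big]=\mathbb E\langle\nabla(\chi\circ\ell_i)(\tilde B_1),\tilde h\rangle=\frac{\mathbb E[\chi(\ell_i(\tilde B_1))\,\tilde G]}{\sqrt\tau}.$$
Let $\varepsilon\to0$. The left side tends to $\alpha\mathcal J(\gamma(A))$ by Lemma A.1. The right side tends to $\tau^{-1/2}\mathbb E[\tilde G\mathbf 1_A(\tilde B_1)]\le\tau^{-1/2}\mathcal J(\mu_i(A))$. This proves (4).

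The lemma is immediate if $\ell_i\equiv1$. Otherwise the level sets of the analytic function $\ell_i$ are null. By the Neyman–Pearson lemma,
$$R(p)=\max\{\mu_i(A):\gamma(A)=p\}=\int_0^p\alpha(t)\,dt,$$
where $\gamma(\ell_i>\alpha(t))=t$. By (4), $R'(p)\mathcal J(p)\le\tau^{-1/2}\mathcal J(R(p))$ almost everywhere. Thus $\Phi^{-1}\circ R\circ\Phi$ is $\tau^{-1/2}$-Lipschitz. Its value at $z$ is at least $w$, so its value at $z-r$ is at least $w-r/\sqrt\tau$. ∎

**Proof of Theorem 3.6.** For the upper bound, apply Proposition 5.3 with any $p'>p$ and let $p'\downarrow p$.

For the lower bound, put $\Lambda=\log m$ and $S=\sqrt{2\tau\Lambda}$. Take any encoders of accuracy at least $p$, in arbitrary dimensions. Since $t\log t-t+1\ge\int_0^\infty(t-e^x)_+dx$ for $t>0$,
$$\Delta\ge\int_0^\infty H(x)\,dx,\qquad H(x)=\int(\ell-e^x)_+\,d\gamma\ge\frac1m\sum_i\int(\ell_i-me^x)_+\,d\gamma.\tag{5}$$
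The last inequality is the superadditivity of $t\mapsto(t-e^x)_+$.

Let $E_1,\dots,E_m$ be the Bayes decision regions. Set $p_i=\mu_i(E_i)$ if $\gamma(E_i)\le\Lambda/m$, and $p_i=0$ otherwise. At most $m/\Lambda$ regions are of the second kind, so $\frac1m\sum_ip_i\ge p-1/\Lambda$.

Define $a$ by $\Phi(-a)=\Lambda/m$, so that $a\sim\sqrt{2\Lambda}$. For $x\ge0$ put $r=(x+2\log\Lambda)/a$. Then
$$me^x\Phi(-a-r)\le me^{x-ar}\Phi(-a)=1/\Lambda.$$
Integrating $\ell_i-me^x$ over the set given by Lemma 3.5 yields
$$\int(\ell_i-me^x)_+\,d\gamma\ge\Phi\big(\Phi^{-1}(p_i)-r/\sqrt\tau\big)-1/\Lambda.$$
This also holds when $p_i=0$.

For $y\ge0$, the map $t\mapsto\Phi(\Phi^{-1}(t)-y)$ is increasing and convex, because its derivative is $e^{y\Phi^{-1}(t)-y^2/2}$. Jensen's inequality and (5) give
$$H(x)\ge\Phi\big(\Phi^{-1}(p-1/\Lambda)-r/\sqrt\tau\big)-1/\Lambda.$$
If $x=yS$ with $y$ fixed, then $r/\sqrt\tau\to y$. Since $H\ge0$, Fatou's lemma gives $\liminf\Delta/S\ge\kappa(p)$. ∎

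### A.4 Gaussian rounding

**Proof of Theorem 3.7.** Consider a sequence of encoders, in arbitrary dimensions, with $\|\ell-1\|_1\le\eta$ and $0<\eta\to0$. It suffices to find Gaussian pairs for which the total variation distance tends to zero. All limits below are along this sequence.

Write $T=T_\rho$ and $g_i=\ell_i/(m\ell)$. The pair $(L,Y)$ has densities $g_i\ell$ relative to $\gamma$. If $U^*\sim\gamma$ and $\mathbb P(L^*=i\mid U^*)=g_i^*(U^*)$, the corresponding densities are $Tg_i^*$. As $g^*$ ranges over all maps into the probability simplex, these tuples form a convex set. By Hahn–Banach, its $L^1$ distance from $(g_i)$ is
$$\sup_{|\psi_i|\le1}\Big(\sum_i\langle g_i,\psi_i\rangle-\int\max_iT\psi_i\,d\gamma\Big).\tag{6}$$
We show that (6) tends to zero.

*Step 1: the posteriors are nearly of low degree.* Fix an integer $k\ge1$ and write $y=\sqrt{1-1/k}\,x+y'/\sqrt k$, with $x,y'$ independent of law $\gamma$. As functions of $y'$, both $\ell_i/m$ and $\ell-\ell_i/m$ are $\sigma\sqrt k$-mixtures. Outside a set of $x$ of measure at most $\sqrt\eta$, their sum is within $\sqrt\eta$ of $1$ in $L^1$.

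For such $x$, apply Proposition 3.3 to $g_i$ and to $1-g_i$, with $n\to\infty$ slowly enough. Since $\mathcal J_n\le1$, the conditional probability that $g_i$ differs from its conditional median by more than $t$ is at most $2\Phi(-\sigma\sqrt k\,t)+2e^{-n}$. Integrating,
$$\frac12\|g_i^{>k}\|_2^2\le\sum_j\big(1-(1-1/k)^j\big)\|g_i^{(j)}\|_2^2=\mathbb E\operatorname{Var}(g_i\mid x)\le\frac1{k\sigma^2}+o(1).\tag{7}$$
Here $g_i^{>k}$ is the sum of the Hermite components of degree above $k$.

*Step 2: approximate positivity.* Let $q\ge0$ be polynomials whose degrees and $L^2$ norms stay bounded. We claim that
$$\langle g_i,T^{-1}q\rangle\ge-o(1).\tag{8}$$
The polynomial $P=T^{-1}q$ also has bounded degree and norm. Let $P_M$ be $P$ clipped to $[-M,M]$. Since $|P-P_M|\le P^2/M$,
$$\langle g_i,P\rangle\ge\mathbb E[\mathbf 1_{L=i}\,(TP_M)(U)]-M\eta-\|P\|_2^2/M.$$
Since $TP=q\ge0$ and $P_M\ge-M$, we also have $TP_M\ge-\min\{M^2,T(P^2)\}/M$.

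Given $U=u$, the variable $P(Y)$ is a polynomial of bounded degree in a Gaussian vector. By (1) and the Paley–Zygmund inequality, $P(Y)^2\ge\frac12T(P^2)(u)$ with conditional probability at least $9^{-\deg P}/4$. Hence
$$\min\{M^2,T(P^2)\}\le C\,T(P_M^2)$$
pointwise, where $C$ depends only on the degree. Finally,
$$\mathbb E\,T(P_M^2)(U)=\mathbb EP_M(Y)^2\le\|P\|_2^2+M^2\eta.$$
Together these give $\langle g_i,P\rangle\ge-O(1/M+M\eta)$. Taking $M=\eta^{-1/2}$ proves (8).

*Step 3: conclusion.* Take any $|\psi_i|\le1$ and let $F_i=T\psi_i^{\le k}$. Then $\|F_i\|_2\le1$ and $\|F_i-T\psi_i\|_2\le\rho^k$. Lemma B.2 gives a polynomial $q\ge\max_iF_i$, with degree and norm bounded in terms of $k$ and $m$, such that $\int q\,d\gamma\le\int\max_iF_i\,d\gamma+1/k$.

Apply (8) to each $q-F_i$. Since $\sum_ig_i=1$ and $T^{-1}$ preserves means,
$$\sum_i\langle g_i,\psi_i^{\le k}\rangle\le\sum_i\langle g_i,T^{-1}q\rangle+o(1)=\int q\,d\gamma+o(1).$$
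With (7), the upper limit of (6) is at most $1/k+m\rho^k+m\sqrt{2/(k\sigma^2)}$. Letting $k\to\infty$ shows that (6) tends to zero.

Since $\sum_i\|g_i\ell-g_i\|_1\le\eta$, we obtain Gaussian pairs with total variation distance $o(1)$. Their labels are within $o(1)$ of uniform, so changing them with probability $o(1)$ makes them exactly uniform.

For the last inequality of the theorem, take a Gaussian pair and decision regions $E_i$. Hypercontractivity and concavity give
$$\sum_i\langle g_i^*,T\mathbf 1_{E_i}\rangle\le\sum_i\big(\gamma(E_i)/m\big)^{1/(1+\rho)}\le m^{1-2/(1+\rho)}.\qquad∎$$

### A.5 The constructions

**Proof of Proposition 5.1.** Let $U_0$ be the lattice variable before rescaling, and let $\varphi_v$ be the $\mathcal N(0,v)$ density. Sums over $x$ run over $\varepsilon(\mathbb Z+\frac12)$. Poisson summation gives
$$\varepsilon\sum_x\varphi_v(x-y)=1+O(e^{-2\pi^2v/\varepsilon^2})$$
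uniformly in $y$ and $v\ge\tau/2$. It also gives $\mathbb EU_0^2=1+O(e^{-1/\varepsilon^2})$.

Up to scale, $U+Z$ is $U_0+\sigma'N$, where $\sigma'=\sigma\sqrt{\mathbb EU_0^2}$. Put $\tau'=\sigma'^2/(1+\sigma'^2)$. Completing the square, the density of $U_0+\sigma'N$ divided by $\varphi_{1+\sigma'^2}$ equals
$$\frac{\sum_x\varphi_{\tau'}\big(x-y/(1+\sigma'^2)\big)}{\sum_x\varphi(x)}=1+O(e^{-\tau/\varepsilon^2}).$$
This bounds the divergence from $\mathcal N(0,1+\sigma'^2)$. The divergence from the Gaussian of matching variance is no larger, and it equals the gap.

Put $\psi(x)=\varphi(x)\Phi(-x/\sigma)$. Up to exponentially small terms, the error of the sign classifier is
$$2\varepsilon\sum_{j\ge0}\psi\big((j+\tfrac12)\varepsilon\big)=2\int_0^\infty\psi\,dx+\frac{\varepsilon^2}{12}\psi'(0)+O(\varepsilon^3),$$
by the Euler–Maclaurin formula. Here $2\int_0^\infty\psi\,dx=\frac1\pi\arctan\sigma$ and $\psi'(0)=-1/(2\pi\sigma)$. ∎

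**Proof of Proposition 5.3.** Put $\Lambda=\log m$, $S=\sqrt{2\tau\Lambda}$ and $w=\Phi^{-1}(p)$. Define $v$ and $c>0$ by
$$-\tfrac12\log\tau-\tfrac{d-1}2\log v=\Lambda+wS,\qquad c^2=d-\tau-(d-1)v.$$
Then $1-v\sim2\Lambda/d\to0$ and $c^2\sim2\Lambda$, so (3) is well defined for large $m$.

For any choice of axes, $U$ is centered and its covariance has trace $d$. A symmetric matrix of trace $d$ is orthogonally similar to one with unit diagonal. A common rotation of the axes therefore normalizes $U$, without changing gap or accuracy.

*One class.* For a unit vector $\theta$, let $k_\theta$ be the density, relative to $\gamma$, of
$$Y=(c+\sqrt\tau N_0)\theta+\sqrt v\,N_\perp.$$
Here $N_0$ and $N_\perp\in\theta^\perp$ are independent standard Gaussians. Direct computation gives
$$\log k_\theta(Y)=\Lambda+wS+c\sqrt\tau N_0+\tfrac{\tau-1}2(N_0^2-1)+\tfrac{v-1}2(|N_\perp|^2-d+1).$$
The last two terms have $L^2$ norm $O(1+\Lambda/\sqrt d)=o(S)$.

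The class with axis $\theta$ has the even density $\ell_\theta=(k_\theta+k_{-\theta})/2$. The variable $\log(\ell_\theta/k_\theta)(Y)$ is at least $-\log2$ and has nonpositive mean, so it is bounded in $L^1$. Consequently
$$\frac{\log\ell_\theta(Y)-\Lambda}S\to w+N_0\quad\text{in }L^1.\tag{9}$$
Multiplying $Y$ by a random sign does not change the left side. In particular,
$$D_0:=\mathbb E(\log\ell_\theta(Y)-\Lambda)_+=(\kappa(p)+o(1))S.$$

*The averaged density.* Let $\bar\ell$ be the average of $\ell_\theta$ over the unit sphere. It is radial. So $\int\bar\ell\log\bar\ell\,d\gamma$ is the divergence of the law of $R=(c+\sqrt\tau N_0)^2+v|N_\perp|^2$ from $\chi_d^2$.

We have $\mathbb ER=d$ and $\mathbb E(R-d)^4=O(d^2)$. The independent summand $v|N_\perp|^2$ ensures that $\mathbb E(d/R)^2=O(1)$ and that $R$ has density $O(d^{-1/2})$. The $\chi_d^2$ density at $r$ is $\Theta(d^{-1/2})\,(r/d)^{d/2-1}e^{-(r-d)/2}$. Using $-\log x\le1-x+(1-x)^2/x$ and Cauchy–Schwarz, the divergence is at most
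$$O(1)+\Big(\frac d2-1\Big)\,\mathbb E\frac{(1-R/d)^2}{R/d}=O(1).$$
Since $x\log x\ge-1$, it follows that
$$\int\bar\ell\,(\log\bar\ell)_+\,d\gamma=O(1).\tag{10}$$

*Random axes.* Choose $\theta_1,\dots,\theta_m$ independently and uniformly, and condition on $L=1$. Jensen's inequality over $\theta_2,\dots,\theta_m$, followed by (10), gives
$$\mathbb E\Delta\le\mathbb E\log\big(\ell_{\theta_1}(Y)/m+\bar\ell(Y)\big)\le D_0+O(1).$$
For every choice of axes, $\Delta\ge\int\ell(\log\ell)_+d\gamma-1\ge D_0-1$, because $\ell\ge\ell_{\theta_i}/m$ for each $i$. By Markov's inequality, $\Delta\le D_0+\sqrt S$ with probability $1-o(1)$.

Consider the classifier that outputs a class $j$ with $\ell_{\theta_j}(Y)>m\Lambda\,\bar\ell(Y)$, if one exists. For $j\ne1$, the ratio $\ell_{\theta_j}(Y)/\bar\ell(Y)$ has mean $1$. So some wrong class passes the test with probability at most $1/\Lambda$. By (9) and (10), the correct class passes with probability at least $\Phi(w)-o(1)$.

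The mean accuracy is thus at least $p-o(1)$. Accuracy is bounded by $1$, so this remains true after conditioning on $\Delta\le D_0+\sqrt S$. Some choice of axes therefore has both properties. ∎

## Appendix B. Supplementary results

### B.1 The posterior on a line

**Lemma B.1.** *There are absolute constants $C_0,n_0$ such that the following holds for all integers $n\ge n_0$. We have $\mathcal J_n\le1$ and $\int_0^1dx/\mathcal J_n(x)\le\sqrt n/40$. Moreover, there is a set $\mathcal S_n\subset[-\sqrt n,\sqrt n]$ of $n+2$ points with this property: if $a,b$ are $1$-mixtures on $\mathbb R$ and $|a+b-1|\le e^{-3n}$ on $\mathcal S_n$, then $g=a/(a+b)$ satisfies*
$$|g'(s)|\le\mathcal J_n(g(s))\qquad\text{for }|s|\le\sqrt n/40.$$

*Proof.* The first two claims hold for large $n$, since the integral is at most $\int\varphi/(\varphi+n^{-2})\,dy=O(\sqrt{\log n})$. Below, $C$ denotes absolute constants.

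*Interpolation.* Put $R=\sqrt n$. Let $\mathcal S_n$ consist of $\pm R$ and $n$ equally spaced nodes from $-R/10$ to $R/10$. Let $\lambda_a,\lambda_b$ be the measures representing $a,b$, and put $\lambda=\lambda_a+\lambda_b$. The function
$$F(z)=a(z)+b(z)=\int e^{zx-z^2/2}\lambda(dx)$$
is entire. The Laplace transform of $\lambda$ is convex on $\mathbb R$ and at most $2e^{n/2}$ at $\pm R$. Hence $|F|\le2e^n$ on $|z|\le R$.

Let $P$ be the Lagrange interpolant of $F-1$ at the $n$ nodes. For $|z|\le R/10$,
$$|P(z)|\le e^{-3n}\sum_{j=0}^{n-1}\frac{(n-1)^{n-1}}{j!\,(n-1-j)!}\le e^{-3n}(2e)^n.$$
Hermite's remainder formula on the circle of radius $R$ gives $|F-1-P|\le\frac{10}9\cdot3e^n(2/9)^n$ on the same disc. Since $2e/9<e^{-1/2}$,
$$|F(z)-1|\le5e^{-n/2}\qquad(|z|\le R/10).\tag{11}$$

*The tilted variable.* Fix $|s|\le R/40$. Define a random pair $(\beta,\xi)\in\{0,1\}\times\mathbb R$ by
$$\mathbb P(\beta=1,\ \xi+s\in dx)=e^{sx-s^2/2}\lambda_a(dx)/F(s),$$
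and likewise for $\beta=0$ with $\lambda_b$. Then $\mathbb E\beta=g(s)$ and $g'(s)=\operatorname{Cov}(\beta,\xi)$. Also
$$D(t):=\mathbb Ee^{it\xi}-e^{-t^2/2}=e^{-t^2/2}\Big(\frac{F(s+it)}{F(s)}-1\Big).$$
By (11) and Cauchy's estimates, $|D'|$ and $|D''|$ are at most $Ce^{-n/2}$ for real $|t|\le R/40$. Since $D(0)=0$ and $\operatorname{Re}D$ is even, on this interval
$$|\mathbb E\xi|\le Ce^{-n/2},\qquad|\operatorname{Re}D(t)|\le Ce^{-n/2}t^2,\qquad|\operatorname{Im}D(t)|\le Ce^{-n/2}|t|.\tag{12}$$

*Smoothing.* Let $K_0$ be an independent variable with density proportional to $(\sin(x/6)/x)^6$. It is symmetric, has a finite fourth moment, and its characteristic function vanishes outside $[-1,1]$. Put $K=40K_0/R$, and let $G$ be an independent standard normal variable.

We use the identities $x_+=(x+|x|)/2$ and $|x|=\frac1\pi\int_{\mathbb R}(1-\cos tx)\,t^{-2}dt$. For $0\le c\le n$, Jensen's inequality and (12) give
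$$\mathbb E(\xi-c)_+\le\mathbb E(\xi+K-c)_+\le\mathbb E(G+K-c)_++Cn^2e^{-n/2}.$$
The function $c\mapsto\mathbb E(G-c)_+$ has second derivative $\varphi$. Also $\varphi(x)\le C(1+K^2)/(1+c^2)$ whenever $|x-c|\le|K|$. Taylor's formula and $\mathbb EK=0$ give
$$\mathbb E(G+K-c)_+\le\mathbb E(G-c)_++\frac{C_0}{n(1+c^2)},$$
which defines $C_0$.

Now $\mathbb E[\beta\xi]\le c\,g(s)+\mathbb E(\xi-c)_+$, and the same estimates apply to $-\xi$. Thus
$$|g'(s)|\le c\,g(s)+\mathbb E(G-c)_++\frac{C_0}{n(1+c^2)}+Cn^2e^{-n/2}.$$
By exchanging $a$ and $b$, assume $g(s)\le\frac12$. If $g(s)\ge\Phi(-n)$, choose $c=-\Phi^{-1}(g(s))$. The first two terms then sum to $\mathcal J(g(s))$, and the last is below $n^{-2}$ for large $n$. Otherwise choose $c=n$. The whole right side is then $O(n^{-3})$, which is again below $n^{-2}$. ∎

### B.2 Polynomial majorants

**Lemma B.2.** *For all $k,m,M$ and $\varepsilon>0$ there is $K$, independent of $d$, with the following property. If $F_1,\dots,F_m$ are polynomials of degree at most $k$ with $\|F_i\|_2\le M$, there is a polynomial $q\ge\max_iF_i$ such that*
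$$\deg q\le K,\qquad\|q\|_2\le K,\qquad\int(q-\max_iF_i)\,d\gamma\le\varepsilon.$$

*Proof.* Let $\mathcal P_j$ be the space of polynomials of degree at most $j$. We first show that, for fixed $r\in(0,1)$,
$$\sup_d\ \sup_{\|\phi\|_4\le1}\operatorname{dist}_{L^4}(T_r\phi,\mathcal P_j)\to0\qquad(j\to\infty).\tag{13}$$
Consider the connected open set
$$\Omega=\{|z|<\tfrac12\}\cup\{e^{-w}:w\ne0,\ |\arg w|<\pi/4\}.$$
The norms $\|T_z\|_{4\to4}$ are bounded on $\Omega$ by an absolute constant. On the disc this follows from (1), and on the second part from Stein's theorem.

Let $\zeta$ be a unit vector in $L^{4/3}$ that annihilates $\mathcal P_j$. Then $z\mapsto\langle\zeta,T_z\phi\rangle$ is holomorphic and uniformly bounded on $\Omega$, and it vanishes to order at least $j+1$ at $0$. This is clear for polynomial $\phi$, and it extends to all $\phi$ by density. By Montel's theorem and the identity theorem, the values of such functions at $r$ tend to zero uniformly as $j\to\infty$. Duality gives (13).

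Next we majorize $|F|$, where $\deg F\le k$ and $\|F\|_2\le M$. Put
$$\phi_1=(F^2+\varepsilon^2)^{1/4},\qquad\phi_2=F/\phi_1.$$
Both are Lipschitz functions of $F$, with constants depending only on $\varepsilon$. Apply (1) to $F$ and to $F(y)-F(ry+\sqrt{1-r^2}\,y')$. This gives $\|\phi_i\|_4\le C$ and $\|\phi_i-T_r\phi_i\|_4\le C\sqrt{1-r^k}$, where $C=C(k,M,\varepsilon)$.

By (13), for any $\theta>0$ there are polynomials $a_1,a_2$, of degree bounded in terms of $k,M,\varepsilon,\theta$, with $\|a_i-\phi_i\|_4\le\theta$. Set
$$q=\frac{a_1^2+a_2^2}2+\varepsilon+\frac{(F-a_1a_2)^2}{4\varepsilon}\ \ge\ |a_1a_2|+|F-a_1a_2|\ \ge\ |F|.$$
We have $\phi_1\phi_2=F$ and $\phi_i^2\le|F|+\varepsilon$. A sufficiently small $\theta=\theta(k,M,\varepsilon)$ therefore gives $\int q\,d\gamma\le\|F\|_1+3\varepsilon$. Inequality (1) then bounds $\|q\|_2$.

The identity $\max(F,F')=(F+F'+|F-F'|)/2$ now settles the case $m=2$. For larger $m$, apply this case repeatedly to the current majorant and the next $F_i$, with tolerance $\varepsilon/m$ at each step. The errors add, and no bound depends on $d$. ∎
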